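\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vf}{\mathbf{f}}
\newenvironment{prf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title[]{Universality of the Jacobi Crossover Ensembles for Isotropic Scattering and a Sharp Bound on Their Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the Jacobi crossover ensembles of Kumar and Pandey describe transmission eigenvalues when the total number $n$ of channels is large. We consider scattering matrices $USU^T$, with $U$ Haar distributed and $S$ any unitary matrix for which $|\tr S\bar S|/n$ is bounded away from 1. The joint distribution of their transmission eigenvalues is within $O(1/n)$, in total variation, of the crossover ensemble with the same average conductance, and we find the $1/n$ term. We then model a chaotic cavity by an isotropic random quantum map of dimension at least $n^2$, in which time reversal is broken with a fixed strength $\zeta>0$. At Brownian time $\tau=n^{-1}\ln(1+\zeta)$ the orthogonal-unitary ensemble gives the whole joint distribution with error $O(1/n)$. If each lead has at least two channels, this is optimal: every choice of $\tau$, deterministic or random, leaves an error of at least $c/n$. For a weak and uniformly spread symmetry breaking the model also yields the semiclassical $1/n$ correction to the shot noise of symmetric leads.
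\end{abstract}

\pacs{73.23.-b, 05.45.Mt, 02.10.Yn}

\maketitle

\section{Introduction}

Conductance, shot noise and the other zero-temperature transport properties of a two-lead cavity are functions of its transmission eigenvalues. For chaotic dynamics and ideal leads, random matrix theory gives their joint probability distribution (jpd) as a Jacobi ensemble. This is orthogonal (OE), unitary (UE) or symplectic (SE) according to the symmetries of the cavity \cite{Bnkr}.

A magnetic flux drives the OE or the SE to the UE. The intermediate statistics become solvable if the scattering matrix is assumed to perform Dyson's Brownian motion. Frahm and Pichard \cite{FP} solved this model for the OE-UE crossover with equal leads. Kumar and Pandey \cite{KP} solved both crossovers for unequal leads, and obtained a Pfaffian jpd and all correlation functions in terms of the Brownian time $\tau$. We follow them in calling these distributions the Jacobi crossover ensembles.

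A flux, however, does not make the scattering matrix diffuse \cite{FP,Rau}. The Brownian model suppresses weak localization exponentially in $\tau$, whereas Hamiltonian, stub and semiclassical calculations give a Lorentzian in the flux for many channels \cite{PW,BC,BHMH}. The comparison with semiclassics in \cite{KP} concerns two averages and is made for $\tau\ll1/n$, where $n$ is the total number of channels. Frahm and Pichard suggested that a rescaling of $\tau$ might extend the agreement for averages, and Frahm \cite{Frahm} obtained a logarithmic rescaling by matching the average conductance. A similar question has recently been examined numerically for cavities in series \cite{DKB}. To our knowledge there is no error bound for the jpd as a whole, and no lower bound which applies to all rescalings.

In this paper we prove both bounds. We work with isotropic ensembles, those invariant under $S\to USU^T$. Suppose first that the spectrum of $S\bar S$ is fixed, with $|\tr S\bar S|/n$ bounded away from 1. Then the jpd is within $O(1/n)$ of a Jacobi crossover ensemble (theorem \ref{thU}). The distance is total variation, so the estimate covers all events at once, including those involving spacings and extreme eigenvalues. The $1/n$ term is proportional to a single number $\delta$. With at least two channels per lead, and away from the ends of the crossover, no mixture of crossover ensembles can remove this term (theorem \ref{thL}). Finally we calculate $\delta$ for the quantum-map model of a cavity in the OE-UE crossover, and find that it is positive at every fixed nonzero strength of the symmetry breaking (theorem \ref{thC}). In this model the results of \cite{KP} therefore extend beyond weak fields, and their best possible accuracy is exactly of order $1/n$.

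The proof follows the Fourier method of Diaconis and Shahshahani \cite{DS}. Jantzen's formula \cite{Jan,KLP} converts the Fourier coefficients into characters of orthogonal or symplectic groups. Bounds for such characters in terms of the trace and the dimension have been proved by Avni, Glazer, Keevash and Lifshitz \cite{AGKL}, for a wider range of traces than we need. We give a short proof of a bound in terms of the shape of the partition, which is convenient for summation.

In section \ref{secBM} we define the ensembles, and in section \ref{secA} we state three lemmas on their Fourier coefficients. Section \ref{secU} contains the upper bound and section \ref{secL} the lower bound. The cavity is treated in section \ref{secC} and compared with semiclassics in section \ref{secSC}. Section \ref{secE} summarizes the results and their scope. The lemmas and the trace calculations for the cavity are proved in the appendices.

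\section{Isotropic Ensembles and the Brownian Motion Model}
\label{secBM}

The leads carry $N_1,N_2\ge1$ channels. We write $n=N_1+N_2$ (called $N_\mathrm{s}$ in \cite{KP}) and $N=\min(N_1,N_2)$. The transmission eigenvalues $T_1,\dots,T_N$ of $S\in U(n)$ are the squared singular values of its lower left $N_2\times N_1$ block. A jpd is regarded as a measure $P$ on unordered $N$-tuples. We write $P(f)$ for the average of $f$, and $\dtv(P,P')$ for the largest difference between the probabilities of an event.

The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the parameters $\eta,\zeta,C_0$ fixed in the statements. We always assume that $n$ exceeds such a constant. In particular all estimates are uniform in the ratio $N_1/N_2$. For matrices $\|\cdot\|$ is the Hilbert-Schmidt norm.

A random $S\in U(n)$ is \emph{isotropic} if $USU^T$ has the same distribution as $S$ for every $U\in U(n)$. For fixed $S$ let $P_S$ be the jpd of the transmission eigenvalues of $USU^T$, with $U$ Haar distributed. The jpd of an isotropic ensemble is then $P=\av{P_S}$. The spectrum of $X=S\bar S$ is unchanged by $S\to USU^T$, and it is symmetric under complex conjugation because $\bar X=S^{-1}XS$. We define the real numbers
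\begin{equation}
\label{qvd}
\fl q(S)=\frac{\tr X-1}{n},\qquad v(S)=\frac{\tr X^2}{n}-q^2,\qquad \delta(S)=v-2q^2\ln|q|,
\end{equation}
with $q^2\ln|q|=0$ at $q=0$.

The jpd of the UE is $J_0\propto\Delta(T)^2\prod_jT_j^{|N_1-N_2|}dT_j$, where $\Delta$ is the Vandermonde determinant. An orthonormal basis of $L^2(J_0)$ is given in terms of Jacobi polynomials by
\begin{equation}
\label{Psi}
\Psi_\lambda(T)\propto\frac{\det\big[P^{0,|N_1-N_2|}_{\lambda_i+N-i}(2T_j-1)\big]_{i,j=1}^N}{\Delta(T)},
\end{equation}
where $\lambda$ runs over the partitions with at most $N$ rows. The signs are fixed in lemma \ref{lemE}. The $\Psi_\lambda$ with $|\lambda|\le k$ span the symmetric polynomials of degree at most $k$. Since polynomials determine a measure on $[0,1]^N$, a measure with square-summable coefficients $P(\Psi_\lambda)$ has the density $\sum_\lambda P(\Psi_\lambda)\Psi_\lambda$ with respect to $J_0$. We identify the measure with this density and write $\|\cdot\|_2$ for the norm of $L^2(J_0)$.

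The Brownian motion towards the UE is equivalent to $N$ free fermions with one-particle energies $j(j+|N_1-N_2|+1)$ \cite{KP}. Its eigenfunctions are the $\Psi_\lambda$. Adding up the energies, we see that in time $\tau$ the average of $\Psi_\lambda$ is multiplied by $e^{-n\tau e_\lambda}$, where
\begin{equation}
\label{el}
e_\lambda=|\lambda|+\frac{2\kappa_\lambda}{n},\qquad
\kappa_\lambda=\sum_{(i,j)\in\lambda}(j-i)=\frac12\sum_i\lambda_i(\lambda_i+1-2i).
\end{equation}

Let $S^+$ be the identity. Let $S^-$ be a direct sum of plane rotations by $\pi/2$, with an additional diagonal entry 1 when $n$ is odd. Then $q_+=q(S^+)=1-1/n$ and $q_-=q(S^-)=-1-(-1)^n/n$. We denote by $J_q$, with $q=q_\pm e^{-n\tau}$, the jpd reached from $P_{S^\pm}$ at time $\tau$. Thus
\begin{equation}
\label{Jq}
J_q(\Psi_\lambda)=P_{S^\pm}(\Psi_\lambda)\,(q/q_\pm)^{e_\lambda}.
\end{equation}
For $q>0$ this is the OE-UE ensemble of \cite{KP}. For $q<0$ and even $N_1,N_2$ it is their SE-UE ensemble. Otherwise it is the extension of that ensemble defined by $S^-$. The two crossovers meet at the UE, $q=0$. For a probability measure $\nu$ on $[q_-,q_+]$ we put $J_\nu=\int J_q\,d\nu(q)$. This allows for any deterministic or random choice of $\tau$ in either crossover.

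\section{Averages of the Eigenfunctions}
\label{secA}

Put $\ell=\lfloor n/2\rfloor$, $\epsilon=(-1)^{n-1}$, $n'=n-\epsilon$ and $\rho_i=(n+1)/2-i$. For even $n$ let $G=SO(n')$, and let $y\in G$ have the eigenvalues of $-X$ together with 1. For odd $n$ let $G\subset U(n')$ be the compact symplectic group, and let $y\in G$ have the eigenvalues of $X$ with one eigenvalue 1 removed. Appendix A shows that $y$ exists. In both cases
\begin{equation}
\label{try}
\tr y=\epsilon nq(S),\qquad \tr y^2=\tr X^2-\epsilon.
\end{equation}
Let $\chi_\lambda$ be the irreducible character of $G$ with highest weight $\lambda$.

\begin{lemma}
\label{lemE}
The signs of the $\Psi_\lambda$ can be chosen so that, for all $S\in U(n)$,
\begin{equation}
\label{exact}
P_S(\Psi_\lambda)=a_\lambda\,\epsilon^{|\lambda|}\frac{\chi_\lambda(y)}{\chi_\lambda(1)},\qquad
a_\lambda=\prod_{i=1}^{\ell}\Big(1+\frac{\lambda_i}{\rho_i}\Big)^{-\epsilon/2}.
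\end{equation}
\end{lemma}

In particular $P_S(\Psi_{(1)})=nq/\sqrt{n^2-1}$. The average of the conductance $g=\sum_jT_j$ is therefore an affine function of $q$, and its UE and OE values give
\begin{equation}
\label{avg}
\av{g}=\frac{N_1N_2}{n}-\frac{N_1N_2}{n^2-1}\,q
\end{equation}
for both $P_S$ and $J_q$. So $J_{q(S)}$ is the crossover ensemble with the same average conductance as $P_S$.

\begin{lemma}
\label{lemX}
Let $1\le k=|\lambda|\le n^{1/4}$. For all $S\in U(n)$ and all $q\in[q_-,q_+]$,
\begin{eqnarray}
\label{expS}
P_S(\Psi_\lambda)=q(S)^k+\frac{\kappa_\lambda}{n}\,q(S)^{k-2}\,v(S)+O(k^4/n^2),\\
\label{expJ}
J_q(\Psi_\lambda)=q^k+\frac{2\kappa_\lambda}{n}\,q^k\ln|q|+O(k^4/n^2).
\end{eqnarray}
The middle terms are absent for $k=1$.
\end{lemma}

\begin{lemma}
\label{lemT}
Fix $\eta>0$. If $|q(S)|\le1-\eta$ and $0\le K<n$, then
\begin{equation}
\label{tail}
\sum_{|\lambda|>K}P_S(\Psi_\lambda)^2\le Ce^{-cK}.
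\end{equation}
\end{lemma}

The three lemmas are proved in appendices A, B and C. The analogue of lemma \ref{lemT} for $J_q$ is elementary. The $\lambda_i$ decrease with $i$, while $2i-1$ and $1/\rho_i$ increase. Chebyshev's sum inequality over $1\le i\le\ell$ therefore gives
\begin{equation}
\label{cheb}
e_\lambda\ge\frac{|\lambda|}{2},\qquad \sum_i\frac{\lambda_i}{\rho_i}\le C|\lambda|\frac{\ln n}{n}.
\end{equation}
Since $|P_{S^\pm}(\Psi_\lambda)|\le a_\lambda\le\exp(\sum_i\lambda_i/\rho_i)$, it follows that
\begin{equation}
\label{tailJ}
|J_q(\Psi_\lambda)|\le e^{-c|\lambda|}\qquad(|q|\le1-\eta).
\end{equation}

\section{Universality of the Jacobi Crossover Ensembles}
\label{secU}

For $|q|<1$ define
\begin{equation}
W_q=\sum_{|\lambda|\ge2}\kappa_\lambda\,q^{|\lambda|-2}\,\Psi_\lambda.
\end{equation}
There are at most $e^{C\sqrt k}$ partitions of $k$, and $\kappa_{(2)}=1$. Hence $1\le\|W_q\|_2\le C$ for $|q|\le1-\eta$.

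\begin{theorem}
\label{thU}
Fix $\eta>0$. For all large $n$, all $N_1,N_2$, and every $S\in U(n)$ for which $q=q(S)$ satisfies $|q|\le1-\eta$,
\begin{equation}
\label{main}
\Big\|P_S-J_q-\frac{\delta(S)}{n}W_q\Big\|_2\le Cn^{-3/2}.
\end{equation}
In particular $\dtv(P_S,J_q)\le C/n$.
\end{theorem}

\begin{prf}
Take $K=C_1\ln n$. By (\ref{tail}) and (\ref{tailJ}), the partitions with $|\lambda|>K$ contribute $O(n^{-4})$ to the squared norm if $C_1$ is large. There are $n^{o(1)}$ other partitions. By lemma \ref{lemX} and the definition of $\delta$, each of their coefficients is $O(K^4/n^2)$. The squared norm is thus at most $n^{-4+o(1)}$. The last assertion follows because $\delta$ is bounded and $2\dtv(P_S,J_q)\le\|P_S-J_q\|_2$.
\end{prf}

The agreement is special to the transmission eigenvalues. The distribution of $USU^T$ is singular with respect to Haar measure, while the Brownian scattering matrix has a density for $\tau>0$. The two matrix ensembles are therefore at total variation distance 1.

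\section{Lower Bound for Arbitrary Brownian Times}
\label{secL}

Theorem \ref{thU} leaves open whether the $1/n$ term can be absorbed by shifting $\tau$ or by averaging over it. We now exclude this. We also allow the spectrum of $X$ to be random.

\begin{theorem}
\label{thL}
Fix $\eta,C_0>0$. Let $P$ be the jpd of an isotropic ensemble, and put $q_*=\av{q(S)}$ and $\delta_*=\av{\delta(S)}$. Assume that $\eta\le|q_*|\le1-\eta$ and $\mathrm{var}(\tr X)\le C_0$. Then, for large $n$,
\begin{equation}
\label{up}
\dtv(P,J_{q_*})\le C\frac{|\delta_*|}{n}+Cn^{-3/2}.
\end{equation}
If $N\ge2$, then for every probability measure $\nu$ on $[q_-,q_+]$,
\begin{equation}
\label{low}
\dtv(P,J_\nu)\ge c\frac{|\delta_*|}{n}-Cn^{-3/2}.
\end{equation}
\end{theorem}

\begin{prf}
The test functions will be the $\Psi_\lambda$ with $|\lambda|\le2$. They are not bounded uniformly in $n$, so for a signed measure $\mu$ we introduce
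\begin{equation}
\|\mu\|_*=\int w\,d|\mu|,\qquad w=\sum_{|\lambda|\le2}\Psi_\lambda^2\ \ge1.
\end{equation}
Give $SU(n)$ the Hilbert-Schmidt metric, whose Ricci curvature is $n/2$. By the Bakry-\'Emery criterion, the semigroup generated by the Laplacian is a contraction from $L^2$ to $L^4$ at time $(\ln3)/n$ \cite{BGL}. As a function on $SU(n)$, $\Psi_\lambda$ is a matrix element of an irreducible representation (appendix A). It is therefore an eigenfunction of the Laplacian, with eigenvalue $-2ne_\lambda$. Hence $\|\Psi_\lambda\|_4\le3^{2e_\lambda}$ and $\|w\|_2\le C$.

This has two consequences. First, $\|\mu\|_*\le C\|\mu\|_2$. Second, $w$ is a combination of the $\Psi_\lambda$ with $|\lambda|\le4$, with bounded coefficients. Lemma \ref{lemX} then gives
\begin{equation}
\label{crude}
\|P_S\|_*\le C,\qquad\|J_q\|_*\le C\qquad\mbox{for all $S$ and $q$}.
\end{equation}

On the interval $|q-q_*|\le\eta/2$, equations (\ref{Jq}) and (\ref{tailJ}) show that $q\mapsto J_q$ has two bounded derivatives in $L^2$. The map $q\mapsto W_q$ is Lipschitz there. Let $J'$ be the derivative of $J_q$ at $q_*$. We use Taylor's formula and theorem \ref{thU} inside this interval, and (\ref{crude}) outside it. For all $q$ and $S$ we obtain
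\begin{eqnarray}
\label{tayJ}
\fl\|J_q-J_{q_*}-(q-q_*)J'\|_*\le C(q-q_*)^2,\\
\label{tayS}
\fl\Big\|P_S-J_{q_*}-(q(S)-q_*)J'-\frac{\delta(S)}{n}W_{q_*}\Big\|_*\le C(q(S)-q_*)^2+Cn^{-3/2}.
\end{eqnarray}
The variance of $q(S)$ is at most $C_0/n^2$. Averaging (\ref{tayS}) gives $\|P-J_{q_*}-\delta_*W_{q_*}/n\|_*\le Cn^{-3/2}$, which proves (\ref{up}).

Now put $\mu=P-J_\nu$ and
\begin{equation}
\fl s=\int(q-q_*)\,d\nu,\qquad\sigma^2=\int(q-q_*)^2d\nu,\qquad E=|s|+\sigma^2+\frac{|\delta_*|}{n}.
\end{equation}
The last estimate and (\ref{tayJ}) give $\|\mu\|_*\le C(E+n^{-3/2})$. For $N\ge2$ both $(2)$ and $(1,1)$ occur, with $\kappa_\lambda=1$ and $-1$ respectively. The function $q^2\ln|q|$ is Lipschitz on bounded intervals, so lemma \ref{lemX} yields
\begin{eqnarray}
\mu(\Psi_{(1)})=-s+O(n^{-2}),\nonumber\\
\mu(\Psi_{(2)})=-2q_*s-\sigma^2+\delta_*/n+O(\sigma/n+n^{-2}),\\
\mu(\Psi_{(1,1)})=-2q_*s-\sigma^2-\delta_*/n+O(\sigma/n+n^{-2}).\nonumber
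\end{eqnarray}
Let $b$ be the largest modulus of the three left-hand sides. Solving for $s$, $\sigma^2$ and $\delta_*/n$, and using $\sigma/n\le\sigma^2n^{-1/2}+n^{-3/2}$, we find $E\le C(b+n^{-3/2})$. On the other hand, the Cauchy-Schwarz inequality for the measure $|\mu|$ gives
\begin{equation}
b^2\le2\dtv(P,J_\nu)\,\|\mu\|_*.
\end{equation}
If $E$ exceeds a sufficiently large multiple of $n^{-3/2}$, then $b\ge cE$ and $\|\mu\|_*\le CE$, so that $\dtv(P,J_\nu)\ge cE\ge c|\delta_*|/n$. Otherwise (\ref{low}) is trivial.
\end{prf}

\section{OE-UE Crossover in a Chaotic Cavity}
\label{secC}

In the quantum-map model \cite{FS} the closed cavity is represented by a matrix $F\in U(M)$. The first $n$ basis states are the openings and the others are reflected back. With the corresponding block decomposition of $F$, the scattering matrix is
\begin{equation}
\label{map}
S=F_{11}+F_{12}(1-F_{22})^{-1}F_{21}.
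\end{equation}
We take $F$ to be isotropic. Then $S$ is almost surely defined, and is unitary and isotropic (appendix E). The breaking of time reversal is measured by
\begin{equation}
\label{DTh}
\fl D(F)=\case12\|F-F^T\|^2,\qquad\Theta(F)=\case12\|(F-F^T)(F-F^T)^\dag\|^2,
\end{equation}
which satisfy $0\le\Theta\le4D$. We assume only that
\begin{equation}
\label{hyp}
M\ge n^2,\qquad\av{(D(F)-\zeta n)^2}\le C_0.
\end{equation}
The parameter $\zeta$ plays the role of the squared flux.

A basic example is $F=URU^T$, with $M$ even, $U$ Haar distributed, and $R$ a direct sum of plane rotations by an angle $\alpha$ such that $M(1-\cos2\alpha)=\zeta n$. Here the symmetry breaking is weak and is spread uniformly over the cavity. We have $D=\zeta n$ and $\Theta/D=2\zeta n/M$.

Another example is the circular crossover ensemble \cite{PS}, in which $R$ is instead a Brownian motion on $U(M)$ run from the identity for a time $\tau'$. The decay of $\Psi_{(1)}$ gives $\av{D}=(M-1)(1-e^{-M\tau'})$, which equals $\zeta n$ for some $\tau'=O(n/M^2)$. Since $D$ is $2\sqrt M$-Lipschitz, the Poincar\'e inequality for the heat kernel in nonnegative curvature \cite{BGL} gives $\mathrm{var}(D)=O(M\tau')$. So (\ref{hyp}) holds for $M\ge n^2$.

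\begin{theorem}
\label{thC}
Fix $\zeta,C_0>0$. Let $F$ be isotropic and satisfy (\ref{hyp}), and let $P$ be the jpd of the transmission eigenvalues of (\ref{map}). Put $x=1/(1+\zeta)$ and $\theta=\av{\Theta(F)}/(\zeta n)$. For large $n$,
\begin{eqnarray}
\label{tr1}
\av{(\tr X-nx)^2}\le C,\\
\label{tr2}
\av{v(S)}=x^2(1-x)(1-3x+\theta x)+O(n^{-1/2}).
\end{eqnarray}
The total variation distance between $P$ and the OE-UE ensemble at $\tau=n^{-1}\ln(1+\zeta)$ is at most $C/n$. If $N\ge2$, then
\begin{equation}
\label{sharp}
\frac cn\le\inf_\nu\dtv(P,J_\nu)\le\frac Cn.
\end{equation}
\end{theorem}

\begin{prf}
Equations (\ref{tr1}) and (\ref{tr2}) are proved in appendices D and E. By (\ref{tr1}), theorem \ref{thL} applies with $q_*=x+O(1/n)$. The stated $\tau$ corresponds to $q=q_+x=q_*+O(1/n)$. The upper bounds thus follow from (\ref{up}) and (\ref{tayJ}). By (\ref{tr1}) and (\ref{tr2}),
\begin{equation}
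\delta_*=x^2\big[(1-x)(1-3x+\theta x)-2\ln x\big]+O(n^{-1/2}).
\end{equation}
Now $\theta\ge0$ and $-2\ln x\ge2(1-x)+(1-x)^2$. Hence
\begin{equation}
\label{dpos}
\delta_*\ge4x^2(1-x)^2-Cn^{-1/2}=\frac{4\zeta^2}{(1+\zeta)^4}-Cn^{-1/2},
\end{equation}
and (\ref{low}) gives the lower bound.
\end{prf}

To leading order, the way in which time reversal is broken enters $\delta_*$ only through $\theta$. It can increase the discrepancy above its value at $\theta=0$, but it cannot cancel it.

\section{Comparison with Semiclassical Results}
\label{secSC}

Equations (\ref{avg}) and (\ref{tr1}) give the Lorentzian factor $1/(1+\zeta)$ in the weak-localization correction. This identifies $\zeta$ with the semiclassical parameter used in \cite{KP}.

The obstruction $\delta$ can be seen in the shot-noise power $p=\sum_jT_j(1-T_j)$. Let $N_1=N_2=n/2$. The OE-UE average found in \cite{KP} is then
\begin{equation}
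\fl\av{p}=\frac{n^3}{16(n^2-1)}+\frac{n(n-2)}{16(n^2-1)}e^{-2(n-1)\tau}-\frac{n(n+2)}{16(n+1)(n+3)}e^{-2(n+1)\tau}.
\end{equation}
The exponentials belong to $\Psi_{(1,1)}$ and $\Psi_{(2)}$, whose OE averages are $1-2/n+O(n^{-2})$. Their coefficients in $p$ are therefore $\pm1/16+O(n^{-2})$, and that of $\Psi_{(1)}$ vanishes. By (\ref{expS}), every isotropic ensemble has
\begin{equation}
\label{shot}
\av{p}=\frac n{16}+\frac{1-2\av{v(S)}}{16n}+O(n^{-2}).
\end{equation}
In the first example of section \ref{secC} we have $\theta=O(1/n)$, and (\ref{tr2}) gives
\begin{equation}
\label{braun}
\av{p}=\frac n{16}+\frac{1+8\zeta+4\zeta^2+4\zeta^3+\zeta^4}{16n(1+\zeta)^4}+O(n^{-3/2}).
\end{equation}
These two terms are the semiclassical prediction of Braun, Heusler, M\"uller and Haake, equation (13) of \cite{BHMH}.

For $\zeta>2$ the value (\ref{braun}) lies below that of the UE by an amount of order $1/n$. For $J_q$, on the other hand, (\ref{shot}) holds with $v$ replaced by $2q^2\ln|q|\le C/n$. Thus no mixture of crossover ensembles has a shot noise below that of the UE by more than $O(n^{-2})$.

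\section{Conclusion}
\label{secE}

When $|q|$ is bounded away from 1, the Jacobi crossover ensembles give the jpd of $USU^T$ for arbitrary $S$, up to $O(1/n)$ in total variation. The average conductance alone selects the appropriate ensemble. In the quantum-map model this carries the results of \cite{KP} from weak symmetry breaking to any fixed $\zeta$, for every bounded statistic. For $N\ge2$ the order $1/n$ cannot be improved by any choice of the Brownian time.

Our constants are not uniform as $|q|\to1$, so the scale $\tau\sim n^{-2}$, on which the local fluctuations cross over, is not covered. Theorems \ref{thU} and \ref{thL} apply to both crossovers, but we have calculated $\delta_*$ only for the OE-UE quantum map. The Gaussian Hamiltonian model of \cite{PW} is not treated here.

\appendix

\section{Proof of lemma \ref{lemE}}

Let $\pi$ be the irreducible representation of $U(n)$ with highest weight $(\lambda_1,\dots,\lambda_N,0,\dots,0,-\lambda_N,\dots,-\lambda_1)$. Up to a phase it has a unique unit vector $\phi$ fixed by $U(N_1)\times U(N_2)$. The Berezin-Karpelevich formula \cite{Hoo} states that the spherical function $\phi^\dag\pi(S)\phi$ is proportional to (\ref{Psi}). By Schur orthogonality, $\Psi_\lambda=\pm\sqrt{\dim\pi}\;\phi^\dag\pi(S)\phi$.

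Since $\pi$ is self-dual, there is a unitary $\mathcal C$ with $\mathcal C\pi(U)\mathcal C^{-1}=\pi(\bar U)$. It preserves the line through $\phi$, so we may take $\mathcal C\phi=\phi$. Then $\mathcal C^2=1$. Using $\pi(U^T)=\mathcal C\pi(U)^{-1}\mathcal C^{-1}$ and Schur's lemma, we find
\begin{equation}
\label{twist}
\fl\int\phi^\dag\pi(USU^T)\phi\,dU=\int\phi^\dag\pi(U)\,\pi(S)\mathcal C\,\pi(U)^{-1}\phi\,dU=\frac{\tr[\pi(S)\mathcal C]}{\dim\pi}.
\end{equation}

Let $\Omega_0$ be antidiagonal with alternating entries $\pm1$, so that $\Omega_0^2=\epsilon$. By Wigner's normal form for antiunitary operators \cite{Wig}, a transformation $S\to USU^T$ brings $S$ to the form $t\Omega_0$, with $t$ diagonal and unitary. Put $y_j=t_j/t_{n+1-j}$ for $j\le\ell$. Then $\epsilon X$ has the eigenvalues $y_j^{\pm1}$, together with 1 if $n$ is odd. So $y$ is the element of the maximal torus of $G$ with coordinates $y_j$.

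The map $U\mapsto\Omega_0\bar U\Omega_0^{-1}$ is the diagram automorphism of $U(n)$. Let $\Sigma$ be the operator which implements it in $\pi$ and fixes the highest weight vector. The operator $\pi(\Omega_0)\mathcal C$ also implements it, and both are involutions, so $\Sigma=\pm\pi(\Omega_0)\mathcal C$. With $l_i=\lambda_i+\rho_i$, Jantzen's formula \cite{Jan,KLP} reads
\begin{equation}
\tr[\pi(t)\Sigma]=\frac{\det[y_j^{l_i}-y_j^{-l_i}]_{i,j=1}^\ell}{\det[y_j^{\rho_i}-y_j^{-\rho_i}]_{i,j=1}^\ell}=\chi_\lambda(y).
\end{equation}
Hence $P_S(\Psi_\lambda)=\pm\chi_\lambda(y)/\sqrt{\dim\pi}$, with a sign independent of $S$. Weyl's dimension formula gives
\begin{equation}
\fl\chi_\lambda(1)=\prod_{i<j}\frac{l_i^2-l_j^2}{\rho_i^2-\rho_j^2}\prod_i\frac{l_i}{\rho_i},\qquad
\dim\pi=\prod_{i<j}\Big(\frac{l_i^2-l_j^2}{\rho_i^2-\rho_j^2}\Big)^2\prod_i\Big(\frac{l_i}{\rho_i}\Big)^{2+\epsilon}.
\end{equation}
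Thus $\chi_\lambda(1)/\sqrt{\dim\pi}=a_\lambda$, which proves (\ref{exact}).

\section{Proof of lemma \ref{lemX}}

Let $f_\lambda$ be the dimension of the representation $[\lambda]$ of the symmetric group $\mathfrak S_k$, and put $p_j=\tr y^j/n'$. The Frobenius formula writes the Schur function $s_\lambda(y)$ as a sum over $\mathfrak S_k$. The sum of the character of $[\lambda]$ over the transpositions is $f_\lambda\kappa_\lambda$. A permutation with $j$ cycles contributes at most $f_\lambda n'^j/k!$ in modulus, and the sum of $n'^j$ over all permutations is $n'(n'+1)\cdots(n'+k-1)$. Keeping the identity and the transpositions, we obtain
\begin{equation}
\label{frob}
s_\lambda(y)=\frac{f_\lambda n'^k}{k!}\Big[p_1^k+\frac{\kappa_\lambda}{n'}p_1^{k-2}p_2+O(k^4/n^2)\Big].
\end{equation}

By Weyl's construction \cite{FH}, $\chi_\lambda$ is the character of the traceless part of the Schur module. For $k\ge2$ the complement of the traceless tensors is spanned by the permutations of the invariant two-tensor multiplied by $(\mathbb C^{n'})^{\otimes(k-2)}$. By Frobenius reciprocity, the codimension of the traceless part is at most
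\begin{equation}
\dim\mathrm{Hom}_{\mathfrak S_{k-2}}\big([\lambda],(\mathbb C^{n'})^{\otimes(k-2)}\big)\le\frac{f_\lambda(n'+k)^{k-2}}{(k-2)!}.
\end{equation}
This bounds $|s_\lambda(y)-\chi_\lambda(y)|$, so (\ref{frob}) holds for $\chi_\lambda(y)$ as well. Dividing by the case $y=1$ gives
\begin{equation}
\frac{\chi_\lambda(y)}{\chi_\lambda(1)}=p_1^k+\frac{\kappa_\lambda}{n'}p_1^{k-2}(p_2-p_1^2)+O(k^4/n^2).
\end{equation}
By (\ref{try}), $p_1=\epsilon nq/n'$ and $p_2-p_1^2=v+O(1/n)$. For $i\le k$ we have $\rho_i=n/2+O(k)$, whence $\ln a_\lambda=-\epsilon k/n+O(k^2/n^2)$ and $a_\lambda(n/n')^k=1+O(k^2/n^2)$. Equation (\ref{expS}) follows.

Since $v(S^\pm)=O(1/n)$, (\ref{expS}) gives $P_{S^\pm}(\Psi_\lambda)=q_\pm^k+O(k^4/n^2)$. For $0<t\le1$ the function $t^{k-1/2}\ln^2t$ is bounded uniformly in $k\ge1$. Taylor expansion in the exponent therefore gives $t^{e_\lambda}=t^k+(2\kappa_\lambda/n)t^k\ln t+O(k^4/n^2)$. We insert this in (\ref{Jq}) with $t=q/q_\pm$ and use $\ln|q_\pm|=O(1/n)$. This proves (\ref{expJ}).

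\section{Proof of lemma \ref{lemT}}

Let $\lambda\wedge L$ be the partition with rows $\min(\lambda_i,L)$. By (\ref{try}) we have $|\tr y|\le(1-\eta/2)n'$. We shall prove that, for every integer $L\ge1$,
\begin{equation}
\label{char}
\frac{|\chi_\lambda(y)|}{\chi_\lambda(1)}\le\Big(1+\frac Ln\Big)^{-cn|\lambda\wedge L|/L}.
\end{equation}

\emph{Reduction to minors.} Realize $G$ by unitary matrices with $u^T\Omega u=\Omega$, where $\Omega$ is antidiagonal with entries $\pm1$. Let $k_1\ge k_2\ge\cdots$ be the column lengths of $\lambda$. They are at most $\ell\le n'/2$. The tensor product of the vectors $\mathbf e_1\wedge\cdots\wedge\mathbf e_{k_j}$ is a unit highest weight vector of weight $\lambda$. By Schur's lemma,
\begin{equation}
\label{minors}
\frac{\chi_\lambda(y)}{\chi_\lambda(1)}=\int_G\prod_j\Delta_{k_j}(u^{-1}yu)\,du,
\end{equation}
where $\Delta_k$ is the leading principal minor of order $k$. Fix $1\le k\le\ell$. Let $\Pi$ project on the first $k$ coordinates, and put $Q=1-\Pi$ and $\omega(y)=\|Qy\Pi\|^2/k$. Unitarity gives
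\begin{equation}
\label{Dk}
|\Delta_k(y)|^2=\det(1-\Pi y^\dag Qy\Pi)\le e^{-k\omega(y)}.
\end{equation}

\emph{A linear map with many large singular values.} Let $y'$ be any conjugate of $y$ in $G$. On the Lie algebra of $G$ consider the real-linear map $\mathcal L(Z)=Q(y'Z-Zy')\Pi$. A standard Gaussian element of this algebra is $Z=(Y-\Omega^{-1}Y^T\Omega)/2$, with $Y$ a standard Gaussian anti-Hermitian matrix. For any matrices $A,B$ it satisfies
\begin{equation}
\big|\av{\tr Z^\dag AZB}-\case12\tr A\,\tr B\big|\le\case12\|A\|_{\mathrm{op}}\tr|B|.
\end{equation}
Put $\alpha=\tr(\Pi y')/k$ and $\beta=\tr(Qy')/(n'-k)$, both in the unit disc. Expanding the square gives
\begin{equation}
\av{\|\mathcal L(Z)\|^2}\ge k(n'-k)(1-\mathrm{Re}\,\bar\alpha\beta)-2k.
\end{equation}
The number $\gamma=\tr y/n'$ is a convex combination of $\alpha$ and $\beta$, so
\begin{equation}
\fl2(1-\mathrm{Re}\,\bar\alpha\beta)=|\alpha-\beta|^2+(1-|\alpha|^2)+(1-|\beta|^2)\ge1-|\gamma|^2\ge\eta/2.
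\end{equation}
The squared singular values of $\mathcal L$ thus add up to at least $cnk$. Each singular value is at most 2, and at most $2kn'$ of them are nonzero. Hence at least $r=\lceil c_1nk\rceil$ of them exceed a constant $c_2>0$.

\emph{Small values of $\omega$.} Let $0<t\le1$ and $h=t^{1/4}$. The event $\|Z\|_{\mathrm{op}}\le C\sqrt n$ has probability at least $1/2$. On this event,
\begin{equation}
\big\|Qe^{-hZ/\sqrt n}y'e^{hZ/\sqrt n}\Pi-Qy'\Pi-h\mathcal L(Z)/\sqrt n\big\|\le Ch^2\sqrt k.
\end{equation}
Suppose also that $\omega(e^{-hZ/\sqrt n}y'e^{hZ/\sqrt n})\le t$. Then $\mathcal L(Z)$ is within $Ch\sqrt{nk}$ of a fixed matrix. So an $r$-dimensional standard Gaussian vector lies in a fixed ball of radius $Ch\sqrt r$, which has probability at most $(Ch)^r$.

If $u$ is Haar distributed and independent of $Z$, the same is true of $ue^{hZ/\sqrt n}$. Applying the last estimate with $y'=u^{-1}yu$, we obtain a constant $t_0\in(0,1]$ such that, with $s=r/4$,
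\begin{equation}
\mathrm{Prob}\big(\omega(u^{-1}yu)\le t\big)\le(t/t_0)^s\qquad(t>0).
\end{equation}
Thus $\omega(u^{-1}yu)$ stochastically dominates $t_0\mathsf B$, where $\mathsf B$ has distribution function $t^s$ on $[0,1]$. If $\mathsf G$ is an independent gamma variable of shape $s+1$, then $\mathsf{BG}$ is a gamma variable of shape $s$. Jensen's inequality in $\mathsf G$ gives $\av{e^{-b\mathsf B}}\le(1+b/(s+1))^{-s}$ for $b\ge0$. Since $cnk\le s\le Cnk$, (\ref{Dk}) and Bernoulli's inequality yield
\begin{equation}
\int_G|\Delta_k(u^{-1}yu)|^Ldu\le\Big(1+\frac{Lkt_0}{2(s+1)}\Big)^{-s}\le\Big(1+\frac Ln\Big)^{-cnk}.
\end{equation}
In (\ref{minors}) we bound the factors with $j>L$ by 1 and apply H\"older's inequality to the others. This proves (\ref{char}).

\emph{Summation.} Put
\begin{equation}
\Xi=\sup_{L\ge n}\frac nL|\lambda\wedge L|\ln\Big(1+\frac Ln\Big),\qquad\mu=\lambda\wedge n,
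\end{equation}
so that the character ratio is at most $e^{-c\Xi}$. The choice $L=n$ gives $\Xi\ge|\mu|\ln2$. For a row with $\lambda_i\ge n$, the choice $L=\lambda_i$ gives $\ln(1+\lambda_i/n)\le\Xi/(ni)$. For the other rows $\ln(1+\lambda_i/n)\le\mu_i/n$. Therefore
\begin{equation}
\sum_i\ln(1+\lambda_i/n)\le C\,\Xi\,\frac{\ln n}{n}.
\end{equation}
We have $1+\lambda_i/\rho_i\le(1+\mu_i/\rho_i)(1+\lambda_i/n)$, so (\ref{cheb}) gives the same upper bound for $\ln a_\lambda$. For large $n$ it follows that
\begin{equation}
P_S(\Psi_\lambda)^2\le e^{-c|\mu|}\prod_i(1+\lambda_i/n)^{-2}.
\end{equation}
Given $\mu$, only the rows with $\mu_i=n$ are undetermined. There are at most $|\mu|/n$ of them, and $\sum_{j\ge n}(1+j/n)^{-2}\le n$. The sum over all $\lambda$ with this $\mu$ is thus at most $n^{|\mu|/n}e^{-c|\mu|}\le e^{-c|\mu|/2}$. Finally, $|\lambda|>K$ implies $|\mu|>K$ when $K<n$. Summing over $\mu$ proves (\ref{tail}).

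\section{Closing one channel}

Fix a unitary matrix $S_0$ of order $m\ge n$, and let $S=US_0U^T$ with $U$ Haar distributed. Closing the last channel is the map, studied by Neretin \cite{Ner},
\begin{equation}
\label{close}
S=\left(\begin{array}{cc}A&\vb\\ \vc^T&d\end{array}\right)\ \longmapsto\ S'=A+\frac{\vb\vc^T}{1-d}\in U(m-1).
\end{equation}
Let $D,\Theta$ and $D',\Theta'$ be the quantities (\ref{DTh}) for $S$ and $S'$. The first two are not random. With $u=D/m\le2$, we show that
\begin{eqnarray}
\label{stepD}
\av{D'}=D-u^2+O(u/m),\qquad\mathrm{var}(D')=O(u/m),\\
\label{stepT}
\av{\Theta'}=\Theta+8u^2+u^4-4u\Theta/m+O(u/\sqrt m).
\end{eqnarray}

We may multiply the last row and column of $S$ by $\sqrt z$, with $z$ independent and uniform on the unit circle. This replaces $1/(1-d)$ in (\ref{close}) by $w=z/(1-zd)$. Put $r=1-|d|^2=|\vb|^2=|\vc|^2$ and $\xi=|d|/r^4$. The averages over $z$ are $\av{w}_z=0$ and $\av{|w|^2}_z=1/r$. Moreover $w^j\bar w^k=z^{j-k}+O(\xi)$ for $j+k\le4$.

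\emph{Identities.} Let $B=A-A^T$, $\vf=\vb-\vc$ and $V=\vf\vc^T-\vc\vf^T$, so that $S'-S'^T=B+wV$. With $\Lambda=S-S^T$ we have
\begin{equation}
\label{H}
H=\Lambda\Lambda^\dag=2-X-X^\dag=\left(\begin{array}{cc}BB^\dag+\vf\vf^\dag&-B\bar\vf\\ -\vf^TB^\dag&|\vf|^2\end{array}\right).
\end{equation}
Let $h_1,h_2,\iota_1,\iota_2$ be the last diagonal entries of the Hermitian matrices $H$, $H^2$, $\mathrm{Im}X$ and $H\,\mathrm{Im}X$, where $\mathrm{Im}X=(X-X^\dag)/2i$. All four are bounded. From (\ref{H}),
\begin{equation}
\label{id1}
\fl|\vf|^2=h_1,\qquad|B^\dag\vf|^2=h_2-h_1^2,\qquad\case12\|BB^\dag\|^2=\Theta-2h_2+h_1^2.
\end{equation}
The vectors $\hat\vc=(\vc,d)=S^T\mathbf e_m$ and $\hat\vf=(\vf,0)=\Lambda\mathbf e_m$ satisfy $\hat\vf=(X-1)\hat\vc$. Since $\bar SXS^T=\bar X$, we have $\hat\vc^\dag\varphi(X)\hat\vc=\overline{\varphi(X)_{mm}}$ for every Laurent polynomial $\varphi$ with real coefficients. Hence
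\begin{equation}
\label{id2}
\fl\hat\vc^\dag H\hat\vc=h_1,\qquad\gamma_1:=\vc^\dag\vf=-\frac{h_1}2-i\iota_1,\qquad\gamma_2:=\hat\vc^\dag H\hat\vf=-\frac{h_2}2-i\iota_2.
\end{equation}
Also $|\gamma_1|^2\le h_1$, and
\begin{equation}
\label{id3}
\fl\|V\|^2=2(rh_1-|\gamma_1|^2),\qquad\case12\tr B^\dag V=\vc^TB^\dag\vf=(S\Lambda^\dag\Lambda)_{mm}-dh_1.
\end{equation}

\emph{Moments.} For fixed Hermitian $Y$ the variance of $(UYU^\dag)_{mm}$ is at most $\|Y\|^2/m^2$. For any fixed $Y$ we have $\av{|(UYU^T)_{mm}|^2}\le2\|Y\|^2/m^2$. Now $0\le H\le4$, $(\mathrm{Im}X)^2\le H$ and $\tr H=2D$. So $h_1,h_2,\iota_1,\iota_2$ have variances $O(u/m)$. Their means are $2u$, $2\Theta/m$, 0 and 0, the last two by the symmetry of the spectrum of $X$. The matrix $S\Lambda^\dag\Lambda$ transforms as $UYU^T$, so its last diagonal entry has mean square $O(u/m)$. Since $H\ge0$, we also have $\av{h_1^2}\le2(\tr H)^2/m^2=8u^2$.

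The entry $d$ depends linearly on $(S_0+S_0^T)/2$. By the Takagi factorization this matrix is the mean of two symmetric unitary matrices. For symmetric $S_0$, the variable $t=|d|^2$ has density proportional to $(1-t)^{(m-3)/2}$, which is the OE jpd for a lead with one channel \cite{Bnkr}. As $\xi^4$ is a convex function of $d$, we get $\av{\xi^4}\le C/m^2$ for every $S_0$. The Cauchy-Schwarz inequality then gives
\begin{equation}
\av{\xi h_1}=O(u/\sqrt m),\qquad\av{\xi^2h_1}=O(u/m).
\end{equation}

\emph{The increment of $D$.} We have exactly
\begin{equation}
D'=D-h_1+|w|^2(rh_1-|\gamma_1|^2)+2\,\mathrm{Re}(w\,\vc^TB^\dag\vf).
\end{equation}
Thus $\av{D'}_z-D=-|\gamma_1|^2/r=-h_1^2/4-\iota_1^2+O(\xi^2h_1)$, which gives the mean in (\ref{stepD}). Before averaging,
\begin{equation}
D'-D=-h_1^2/4-\iota_1^2+2\,\mathrm{Re}\big(z(S\Lambda^\dag\Lambda)_{mm}\big)+O(\xi\sqrt{h_1}).
\end{equation}
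Each term has variance $O(u/m)$, which completes (\ref{stepD}).

\emph{The increment of $\Theta$.} Expand $\Theta'=\frac12\|(B+wV)(B+wV)^\dag\|^2$ in $w$ and $\bar w$. The linear terms vanish on averaging over $z$. The coefficients of the higher terms are $O(\|V\|^2)=O(h_1)$, so in them we may replace $w$ by $z$ with an error $O(\xi h_1)$. Antisymmetry gives $\|VB^\dag\|=\|B^\dag V\|$. Since $V$ is antisymmetric of rank at most two, $\|VV^\dag\|^2=\frac12\|V\|^4$. Therefore
\begin{equation}
\label{Thz}
\av{\Theta'}_z=\case12\|BB^\dag\|^2+2\|B^\dag V\|^2+\case14\|V\|^4+O(\xi h_1).
\end{equation}
By (\ref{H}) and (\ref{id2}), $|B^\dag\vc|^2=h_1-|\gamma_1|^2+O(|d|)$ and $\vc^\dag BB^\dag\vf=\gamma_2-h_1\gamma_1+O(|d|\sqrt{h_1})$. It follows that
\begin{eqnarray}
\|B^\dag V\|^2&=&r|B^\dag\vf|^2+h_1|B^\dag\vc|^2-2\,\mathrm{Re}(\bar\gamma_1\,\vc^\dag BB^\dag\vf)\nonumber\\
&=&h_2+h_1|\gamma_1|^2-2\,\mathrm{Re}(\bar\gamma_1\gamma_2)+O(\xi h_1).
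\end{eqnarray}
Substituting this and (\ref{id1})--(\ref{id3}) in (\ref{Thz}), we obtain
\begin{equation}
\av{\Theta'}_z=\Theta+2h_1^2+\frac{h_1^4}{16}-h_1h_2+O(\xi h_1+\iota_1^2+\iota_2^2).
\end{equation}
Replacing $h_1$ and $h_2$ by their means changes the average by $O(u/m)$. This proves (\ref{stepT}).

\section{From the quantum map to the scattering matrix}

Put $S_M=F$ and obtain $S_{m-1}$ from $S_m$ by (\ref{close}). This is almost surely possible, since $|d|<1$ almost surely. Closing commutes with $S\to USU^T$ for $U\in U(m-1)$, so each $S_m$ is isotropic. The matrix $1-S_{m-1}$ is a Schur complement of $1-S_m$. By the quotient property of Schur complements, $S_n$ is the matrix (\ref{map}). Write $D_m=D(S_m)$ and $\Theta_m=\Theta(S_m)$. By isotropy, (\ref{stepD}) and (\ref{stepT}) hold conditionally on $(D_m,\Theta_m)$.

For real $m\ge n$ define $x_m=m/(m+\zeta n)$, $u_m=1-x_m$ and
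\begin{equation}
\fl\hat D_m=\zeta nx_m=mu_m,\qquad\hat\Theta_m=\zeta n\big[3x_m-x_m^2+x_m^3+(\theta-3)x_m^4\big].
\end{equation}
Here $\theta$ is bounded, because $\Theta\le4D$. Using $dx_m/dm=u_m^2/(\zeta n)$, one checks that
\begin{equation}
\label{ode}
\frac{d\hat D_m}{dm}=u_m^2,\qquad-\frac{d\hat\Theta_m}{dm}=8u_m^2+u_m^4-\frac{4u_m\hat\Theta_m}{m}.
\end{equation}
Both second derivatives are $O(n/m^2)$, so the derivatives in (\ref{ode}) may be replaced by unit differences with this error. Since $M\ge n^2$, we have $\hat D_M=\zeta n+O(1)$ and $\hat\Theta_M=\av{\Theta_M}+O(1)$.

Let $Y_m=D_m-\hat D_m$. The map $D\mapsto D-D^2/m^2$ is 1-Lipschitz on $[0,2m]$. By (\ref{stepD}) and (\ref{ode}), the conditional mean of $Y_{m-1}$ has modulus at most $|Y_m|+C(n+|Y_m|)/m^2$, and its conditional variance is at most $C(n+|Y_m|)/m^2$. Hence
\begin{equation}
1+\av{Y_{m-1}^2}\le\Big(1+\frac{Cn}{m^2}\Big)\big(1+\av{Y_m^2}\big).
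\end{equation}
Since $\sum_{m>n}n/m^2\le1$, assumption (\ref{hyp}) gives $\av{Y_m^2}\le C$ for all $n\le m\le M$. At $m=n$ we have $x_n=x$, $\hat D_n=n(1-x)$ and $\tr X=n-D_n$. This proves (\ref{tr1}).

Next we average (\ref{stepT}) and replace $u$ by $u_m$. The replacement costs $O(n/m^2)$, because $\av{Y_m^2}\le C$ and $\Theta_m\le4D_m$. Subtracting (\ref{ode}) gives
\begin{equation}
\av{\Theta_{m-1}}-\hat\Theta_{m-1}=\Big(1-\frac{4u_m}{m}\Big)\big(\av{\Theta_m}-\hat\Theta_m\big)+O(nm^{-3/2}).
\end{equation}
The factor in front lies in $[0,1]$. Summing the errors, we find $\av{\Theta_n}=\hat\Theta_n+O(\sqrt n)$. By (\ref{H}), $\Theta_n=3n-4\tr X+\tr X^2$, and therefore
\begin{equation}
\frac{\av{\tr X^2}}{n}=2x^2-4x^3+3x^4+\theta x^3(1-x)+O(n^{-1/2}).
\end{equation}
Subtracting $\av{q(S)^2}=x^2+O(1/n)$ proves (\ref{tr2}).

\end{document}
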